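\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}

\title{Gradient Reflow Needs Only a Little Noise:\\ Global Convergence to Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reflow straightens a flow-based generative model by retraining it on its own input--output pairs. Restricting the velocity to gradient fields was proposed as a way to make this iteration compute the optimal transport map. Recent counterexamples show that it can have suboptimal fixed points, and it has been unknown whether injecting noise between rounds restores convergence to the optimum. We show that it does. First, we prove that the noiseless iteration fails even with a Gaussian source and the independent initial coupling: if the target is uniform on the vertices of an obtuse triangle, it stops at a suboptimal map after one round. Second, we prove that a coupling is optimal if and only if its training loss is $O(\sigma^2)$ when the source sample is perturbed at scale $\sigma$. Third, we deduce that noisy gradient reflow converges to the optimal map whenever the noise variances tend to zero and have infinite sum. This holds in every dimension, for every target with a finite second moment and from every initial coupling, with no regularity assumption on the iterates.
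\end{abstract}

\section{Introduction}
\label{sec:intro}

Flow matching and rectified flow \cite{albergo,lipman,liu-gong-liu} generate samples by integrating an ordinary differential equation (ODE) from a source $\mu$, usually Gaussian, to a target $\nu$. The velocity is fitted to straight segments whose endpoints are drawn from a coupling of $\mu$ and $\nu$. The trained ODE defines a new coupling, on which one can train again. This iteration is called \emph{reflow}. Liu \cite{liu} proposed to fit only gradient velocities, so that the iteration would solve the quadratic optimal transport problem through a sequence of regressions. The proposal rests on the inequality
\begin{equation}
\label{eq:intro-descent}
\cC(P_{k+1})\;\le\;\cC(P_k)-\cL(P_k),
\tag{Descent}
\end{equation}
where $P_k$ is the $k$-th coupling, $\cC$ is its transport cost and $\cL$ is the smallest regression loss of a gradient field (definitions in Section~\ref{sec:background}).

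Inequality \eqref{eq:intro-descent} drives the loss to zero. Hertrich, Chambolle and Delon \cite{hcd} showed that this is not enough, by constructing couplings with
\begin{equation}
\label{eq:intro-stall}
\cL(P)=0\qquad\text{and}\qquad \cC(P)>W_2^2(\mu,\nu).
\end{equation}
For a Gaussian source they also introduced a smoothed iteration, in which each source sample $Z$ is replaced by $\sqrt{1-\sigma^2}\,Z+\sigma W$, with $W$ fresh Gaussian noise, before the next round. They proved that the loss still becomes small. In view of \eqref{eq:intro-stall}, this leaves the main question unanswered:
\begin{center}
\emph{Does gradient reflow with vanishing noise converge to the optimal transport map?}
\end{center}

We answer it by comparing two quantities. The noise raises the transport cost by $O(\sigma^2)$. The following round lowers the cost by at least the loss of the perturbed coupling $S_\sigma P$. We show that the second effect dominates the first unless the coupling is already optimal (Theorem~\ref{thm:criterion}):
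\begin{equation}
\label{eq:intro-ours}
P\text{ is not optimal}\quad\Longleftrightarrow\quad
\frac{\cL(S_\sigma P)}{\sigma^2}\longrightarrow\infty\ \text{ as }\sigma\to0.
\tag{Ours}
\end{equation}
Noise thickens each segment into a tube. A small loss forces overlapping tubes to have similar velocities, which limits how much the interpolation can compress volume. The gradient constraint removes the rotational part of the map. A map with no rotational part that obeys these limits on compression turns out to be the gradient of a convex function.

\paragraph{Contributions.} Our results concern the population iteration and the quadratic cost.
\begin{itemize}[leftmargin=*]
\item \textbf{Failure without noise.} With a Gaussian source and the independent initial coupling, gradient reflow stalls at a suboptimal map for an open set of three-point targets (Theorem~\ref{thm:stall}).
\item \textbf{An optimality criterion.} We prove \eqref{eq:intro-ours}, in a form that holds along arbitrary sequences of couplings and assumes nothing about their regularity (Theorem~\ref{thm:criterion}).
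\item \textbf{Global convergence.} If $\sigma_k\to0$ and $\sum_k\sigma_k^2=\infty$, the whole sequence of iterates converges to the optimal map in $L^2$ (Theorem~\ref{thm:main}). The result allows summable errors in the updates and non-Gaussian sources. Without the gradient constraint, both this theorem and the criterion are false (Proposition~\ref{prop:rotation}).
\end{itemize}

\paragraph{Related work.}
Inequality \eqref{eq:intro-descent} and the gradient-constrained iteration are due to Liu \cite{liu}. Known results identifying its fixed points with optimal couplings need assumptions on the regularity of the velocity and on the supports of the interpolating measures \cite{liu,hcd}. These are properties of the coupling produced by the algorithm, whereas our assumptions involve only the source and the noise. The fixed point with disconnected supports in \cite{hcd} uses a specially chosen source and initial coupling. Chambolle and Hertrich \cite{chambolle-hertrich} study the limit points of a different remedy, which alternates reflow with minibatch optimal transport. We use their weak notion of rectification. Appendix~\ref{app:related} discusses further work.

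\paragraph{Notation.}
We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $B_r(z)$ for the open Euclidean ball, and $B_r=B_r(0)$. The standard Gaussian on $\R^d$ is $\gamma$. The set $\cP_2$ of probability measures with finite second moment carries the Wasserstein distance $W_2$, and $\|\nu\|=(\int|x|^2\md\nu)^{1/2}$. For $\rho\in\cP_2$, $\cG(\rho)$ is the closure of $\{\nabla\varphi:\varphi\in C_c^\infty(\R^d)\}$ in $L^2(\rho;\R^d)$.

\section{Background}
\label{sec:background}

\paragraph{Optimal transport.}
For a coupling $P$ of $\mu,\nu\in\cP_2$, let
\[
\cC(P)=\int|x_1-x_0|^2\,\md P,\qquad \gap(P)=\cC(P)-W_2^2(\mu,\nu).
\]
A coupling concentrated on a cyclically monotone set is optimal. If $\mu$ has a density, the optimal coupling is unique and is induced by the gradient of a convex function, the Brenier map \cite{brenier,villani}.

\paragraph{Gradient flow matching.}
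Let $(X_0,X_1)\sim P$, $X_t=(1-t)X_0+tX_1$ and $\rho_t=\law(X_t)$. Ordinary flow matching learns $u_t(x)=\E[X_1-X_0\mid X_t=x]$, which solves $\partial_t\rho_t+\nabla\cdot(\rho_tu_t)=0$. Let $w_t$ be the orthogonal projection of $u_t$ onto $\cG(\rho_t)$. The remainder satisfies $\nabla\cdot(\rho_t(u_t-w_t))=0$, so $w_t$ generates the same marginals, and it has the least energy among the fields that do (see \cite[Section 8.4]{ags}, or \cite[Proposition 4.1]{khelifa}). We fix a version of $w$ that is Borel in $(t,x)$ \cite[Theorem 8.3.1]{ags}. The smallest loss of a gradient field is
\[
\cL(P)=\int_0^1\E|X_1-X_0-w_t(X_t)|^2\,\md t
=\cC(P)-\int_0^1\|w_t\|_{L^2(\rho_t)}^2\,\md t,
\]
where the second equality is Pythagoras' theorem.

\paragraph{Rectification.}
By the superposition principle \cite[Theorem 8.2.1]{ags}, there is a process with absolutely continuous paths such that $\dot Z_t=w_t(Z_t)$ for a.e.\ $t$ and $Z_t\sim\rho_t$ for all $t$. Following \cite{chambolle-hertrich}, let $\cR(P)$ be the set of laws of $(Z_0,Z_1)$ over all such processes. When the ODE has unique solutions, its only element is the usual coupling of an input with its output. Jensen's inequality gives $\E|Z_1-Z_0|^2\le\int_0^1\|w_t\|^2_{L^2(\rho_t)}\md t$, that is,
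\begin{equation}
\label{eq:descent}
\cC(P')\le\cC(P)-\cL(P)\qquad\text{for all }P'\in\cR(P).
\end{equation}

\paragraph{Noise injection.}
Let $(K_\sigma)_{0<\sigma\le1}$ be Markov kernels on $\R^d$. Given $(Z,V)\sim P$, draw $X\sim K_\sigma(Z,\cdot)$ and set $S_\sigma P=\law(X,V)$. \emph{Noisy gradient reflow} is any sequence with
\begin{equation}
\label{eq:iteration}
P_{k+1}\in\cR(S_{\sigma_k}P_k).
\end{equation}
The smoothing of \cite{hcd} is the case
\begin{equation}
\label{eq:gaussian-noise}
\mu=\gamma,\qquad X=\sqrt{1-\sigma^2}\,Z+\sigma W,\qquad W\sim\gamma\text{ independent of }(Z,V).
\end{equation}

\paragraph{Assumptions.} We use the following properties of the source and the noise.
\begin{enumerate}[label=\textbf{(A\arabic*)},ref=A\arabic*,leftmargin=*]
\item\label{ass:source} \textbf{Source.} The measure $\mu\in\cP_2$ has a positive continuous density $p$ on $\R^d$.
\item\label{ass:bias} \textbf{Invariance and bias.} There is $b<\infty$ such that, for all $\sigma$, we have $\mu K_\sigma=\mu$ and $\|\E[X\mid Z]-Z\|_{L^2}\le b\sigma^2$.
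\item\label{ass:spread} \textbf{Spread.} For every $R$ there is $c_R>0$ such that, for all $\sigma$ and $|z|\le R$,
\[
K_\sigma(z,\md x)\ge c_R\,\sigma^{-d}\,\mathbf 1\{|x-z|_\infty\le3\sigma\}\,\md x .
\]
\end{enumerate}

\paragraph{Role of the assumptions.}
The Gaussian noise \eqref{eq:gaussian-noise} satisfies all three, with $b=\sqrt d$. They also hold for any $\mu\in\cP_2$ with a positive $C^1$ density such that $|\nabla\log p(x)|\le C(1+|x|)$, if $K_\sigma$ is one Metropolis step with increment $U$ uniform on $[-3\sigma,3\sigma]^d$. Indeed, $U$ is centered, the rejection probability is $O(|U|(1+|z|))$, and the acceptance probability is locally bounded below.

Assumptions~\ref{ass:source} and~\ref{ass:spread} make nearby trajectories overlap. Assumption~\ref{ass:bias} bounds the cost of the noise, since $\cC(S_\sigma P)-\cC(P)=2\E\langle Z-\E[X\mid Z],V\rangle$. With \eqref{eq:descent}, every coupling $P$ of $\mu$ and $\nu$ therefore satisfies
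\begin{equation}
\label{eq:balance}
\gap(P')\le\gap(P)+2b\|\nu\|\,\sigma^2-\cL(S_\sigma P)\qquad\text{for all }P'\in\cR(S_\sigma P).
\end{equation}

\section{What the Gradient Loss Detects: Stalled and Optimal Couplings}
\label{sec:structure}

It is convenient to use coordinates in which the target sample acts as a velocity.

\paragraph{A change of clock.}
Put $s=t/(1-t)$, $Y_s=X_t/(1-t)=X_0+sX_1$ and $g_s(y)=(1-t)\big(y+w_t((1-t)y)\big)$. Then $X_1-g_s(Y_s)=(1-t)(X_1-X_0-w_t(X_t))$ and $\md s=(1-t)^{-2}\md t$. Hence
\begin{equation}
\label{eq:clock}
\cL(P)=\int_0^\infty\E|X_1-g_s(X_0+sX_1)|^2\,\md s .
\end{equation}
The identity map lies in $\cG(\rho)$ for every $\rho\in\cP_2$ (Lemma~\ref{lem:cutoff}). So for a.e.\ $s$, the field $g_s$ belongs to $\cG(\law(Y_s))$ and minimizes the integrand over that space. A path solves $\dot Z_t=w_t(Z_t)$ exactly when $y_s=Z_t/(1-t)$ solves $\dot y_s=g_s(y_s)$, and then $Z_1=\lim_{s\to\infty}y_s/s$.

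If a map sends cells of $\R^d$ to finitely many points, each cell translates rigidly in these coordinates. Should the cells move apart, the velocity is locally constant on the support of $Y_s$. It is then a gradient, whatever the shapes of the cells. Our first result shows that ordinary flow matching leads directly into this situation (proof in Appendix~\ref{app:stall}).

\begin{theorem}
\label{thm:stall}
Let $d=2$, $\mu=\gamma$, and let $\nu$ be uniform on the vertices of a nondegenerate obtuse triangle. Let $P_0=\mu\otimes\nu$ and $P_{k+1}\in\cR(P_k)$. Then the iterates are uniquely determined, and for all $k\ge1$,
\[
P_k=P_1,\qquad\cL(P_k)=0,\qquad\gap(P_k)>0 .
\]
\end{theorem}

Noise keeps neighbouring cells in contact for a short time. The next theorem shows that this is enough to expose every kind of suboptimality (proof in Appendix~\ref{app:criterion}).

\begin{theorem}
\label{thm:criterion}
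Suppose \ref{ass:source}--\ref{ass:spread} hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \emph{Optimal couplings have loss $O(\sigma^2)$:} if $P$ is the optimal coupling of $\mu$ and $\nu\in\cP_2$, then $\cL(S_\sigma P)\le2b\|\nu\|\sigma^2$ for all $\sigma$.
\item \emph{Loss $O(\sigma^2)$ forces optimality:} let $P_n$ couple $\mu$ and $\nu_n$, with $\sup_n\|\nu_n\|<\infty$. Suppose that $\sigma_n\to0$ and that, for some $0<A<\infty$,
\[
\cL(S_{\sigma_n}P_n)\le A\sigma_n^2\qquad\text{for all }n.
\]
Then every weak limit point of $(P_n)$ is the optimal coupling of its marginals.
\end{enumerate}
\end{theorem}

Taking $P_n=P$ gives \eqref{eq:intro-ours}. The version for sequences is the one needed for convergence, because the iterates may develop structure at finer and finer scales.

\paragraph{Remarks.}
1. \emph{Structure of the proof.} We show that a limit point is induced by a map $T$ of bounded variation whose derivative $DT$ is symmetric. A negative eigenvalue $-1/s$ of the absolutely continuous part of $DT$ would flatten a small ball at time $s$. A negative singular part would compress a mass of order $s$ at every small time $s$. The loss bound excludes both, so $T$ is the gradient of a convex function.

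2. \emph{Use of the gradient constraint.} It enters the proof of (ii) only in the symmetry of $DT$, and only through times $s\le\sigma^{7/4}$. The rest uses only that $g_s$ is a function of position.

3. \emph{Restricted models.} The loss of any field that lies in $\cG(\rho_t)$ for a.e.\ $t$ is at least $\cL$. Part (ii) therefore also applies when the bound $A\sigma_n^2$ holds for the population loss of a trained gradient model.

\section{From the Optimality Criterion to Global Convergence}
\label{sec:convergence}

\subsection{Convergence of the Iterates}

Theorem~\ref{thm:criterion} and the balance \eqref{eq:balance} give our main result.

\begin{theorem}
\label{thm:main}
Suppose \ref{ass:source}--\ref{ass:spread} hold. Let $P_0$ be any coupling of $\mu$ and $\nu\in\cP_2$.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \emph{Convergence:} if $\sigma_k\to0$ and $\sum_k\sigma_k^2=\infty$, then every sequence \eqref{eq:iteration} satisfies
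\[
\int|v-T^\star(z)|^2\,P_k(\md z,\md v)\longrightarrow0,
\]
where $T^\star$ is the Brenier map from $\mu$ to $\nu$.
\item \emph{Uniformity:} for every $W_2$-compact set $\cN\subset\cP_2$ and every $\eta>0$, there is $\sigma_*>0$ with the following property. If $\nu\in\cN$ and $\sigma_j\le\sigma_*$ for all $j$, then every sequence \eqref{eq:iteration} has $\gap(P_k)\le\eta$ whenever $\sum_{j<k}\sigma_j^2\ge1$.
\item \emph{Inexact updates:} let $(\sigma_k)$ be as in \textnormal{(i)}. Suppose that $P_{k+1}$ has first marginal $\mu$ and is within $W_2$-distance $\epsilon_k$ of an element of $\cR(S_{\sigma_k}P_k)$, with $\sum_k\epsilon_k<\infty$. Then the second marginals converge to some $\nu_\infty$ with $W_2(\nu,\nu_\infty)\le\sum_k\epsilon_k$, and the conclusion of \textnormal{(i)} holds with the Brenier map from $\mu$ to $\nu_\infty$.
\end{enumerate}
\end{theorem}

For example, $\sigma_k^2=1/(k+1)$ works for every target. In (ii), $\cN$ may be the set of all probability measures on a given closed ball.

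\begin{proof}
\emph{Proof of (ii).} The couplings of $\mu$ with members of $\cN$ form a $W_2$-compact set. On this set, $\gap$ is Lipschitz for $W_2$ and is bounded by some $G>0$. Let $B=2b\sup_{\nu\in\cN}\|\nu\|$. There is $\sigma_*>0$ such that, for all these couplings and all $\sigma\le\sigma_*$,
\[
\gap(P)\ge\eta/2\quad\Longrightarrow\quad\cL(S_\sigma P)\ge(B+G)\sigma^2 .
\]
Otherwise, counterexamples with $\sigma_n\to0$ would have a limit point with gap at least $\eta/2$, contradicting Theorem~\ref{thm:criterion}(ii). Decrease $\sigma_*$ so that $B\sigma_*^2\le\eta/2$. Then \eqref{eq:balance} gives
\begin{equation}
\label{eq:one-step}
\gap(P')\le\max\{\gap(P)-G\sigma^2,\ \eta\}\qquad\text{for }\sigma\le\sigma_*,\ P'\in\cR(S_\sigma P).
\end{equation}
Iterating from $\gap(P_0)\le G$ proves (ii).

\emph{Proof of (i) and (iii).} Part (i) is the case $\epsilon_k=0$. The second marginals satisfy $W_2(\nu_k,\nu_{k+1})\le\epsilon_k$, so they converge as claimed, and $\cN=\{\nu_k:k\le\infty\}$ is compact. Fix $\eta>0$ and let $k_0$ be so large that $\sigma_k\le\sigma_*$ for $k\ge k_0$. Induction on \eqref{eq:one-step}, with $C$ the Lipschitz constant of $\gap$, gives
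\[
\gap(P_k)\le\max\Big\{G-G\sum_{j=k_0}^{k-1}\sigma_j^2,\ \eta\Big\}+C\sum_{j\ge k_0}\epsilon_j .
\]
Let $k\to\infty$, then $k_0\to\infty$, then $\eta\to0$. We obtain $\gap(P_k)\to0$. By compactness and uniqueness, $P_k$ converges in $W_2$ to the optimal coupling of $\mu$ and $\nu_\infty$, with Brenier map $T^\star$. For any bounded continuous $F$,
\[
\|v-T^\star(z)\|_{L^2(P_k)}\le\|v-F(z)\|_{L^2(P_k)}+\|F-T^\star\|_{L^2(\mu)}\longrightarrow2\|F-T^\star\|_{L^2(\mu)} ,
\]
and the limit can be made arbitrarily small.
\end{proof}

\subsection{Necessity of the Gradient Constraint}

A rotation of the plane by less than a half turn moves mass along lines that never collide. The unconstrained loss sees it only at order $\sigma^2$, which is also the order of the cost of the noise.

\begin{proposition}
\label{prop:rotation}
Let $d=2$ and $\mu=\nu=\gamma$, and replace $w_t$ by $u_t$ in the definitions of $\cL$ and $\cR$.
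\begin{enumerate}[label=\textnormal{(\roman*)}]
\item With the noise \eqref{eq:gaussian-noise}, the coupling $P$ induced by a quarter turn has $\cL(S_\sigma P)=\pi\sigma^2$.
\item For $\sigma_k^2=1/(k+2)$, there is a noise satisfying \ref{ass:bias}--\ref{ass:spread} for which \eqref{eq:iteration}, started from the identity map, converges to the quarter turn.
\end{enumerate}
\end{proposition}

\begin{proof}
Identify $\R^2$ with $\mathbb C$ and let $a=\sqrt{1-\sigma^2}$. Take $X_1=e^{i\theta}Z$ and $X_0=ae^{-i\omega}Z+\sigma W$, with $\theta+\omega=\pi/2$. Gaussian conditioning gives
\[
u_t(x)=\frac{2t-1+ia}{(1-t)^2+t^2}\,x,\qquad
\E|X_1-X_0-u_t(X_t)|^2=\frac{2\sigma^2}{(1-t)^2+t^2}.
\]
Since $\int_0^1((1-t)^2+t^2)^{-1}\md t=\pi/2$, the loss is $\pi\sigma^2$ and the time-one flow is the rotation by $a\pi/2$. The case $\omega=0$ is (i). For (ii), let $\theta_k=\frac\pi2\sqrt{k/(k+1)}$. Use $\omega=\pi/2-\theta_k$ in the kernel at level $\sigma_k$, and $\omega=0$ at other levels. Then $0\le\omega\le\pi\sigma^2$, so \ref{ass:bias}--\ref{ass:spread} hold. By induction, $P_k$ is induced by the rotation by $\theta_k$.
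\end{proof}

\section{Discussion and Future Work}
\label{sec:discussion}

Gradient reflow can stall in the standard generative setting, and a vanishing perturbation of the source samples makes it globally convergent. The scheme needs neither a discrete transport solver nor a convexity constraint on the potential. Our proof does not give a rate in terms of the accuracy $\eta$. At a constant noise level $\sigma\le\sigma_*$, the number of rounds is explicit, namely $\lceil\sigma^{-2}\rceil$, but the threshold $\sigma_*$ comes from compactness. We do not know how it depends on $\eta$ and $d$, nor whether $\sum_k\sigma_k^2=\infty$ is the weakest sufficient condition.

Two other questions remain open. Proposition~\ref{prop:rotation}(ii) uses a noise with a small rotational bias, so it does not decide whether unconstrained reflow converges under the particular noise \eqref{eq:gaussian-noise}. Also, Liu's iteration is defined for general convex costs. Our last step passes from local to global convexity, and an analogue of that step would be needed for other costs.

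\appendix

\section{Extended Related Work}
\label{app:related}

\paragraph{The first round.}
Lavenant and Santambrogio \cite{lavenant} showed that the flow map of a diffusion model need not be optimal. Bansal et al.\ \cite{bansal} gave conditions under which one rectification produces a straight coupling. In Theorem~\ref{thm:stall} the first round is straight and suboptimal at once, and its interpolation has a gradient velocity, so later rounds cannot improve it.

\paragraph{Other routes to optimal transport.}
Iterative Markovian fitting \cite{peluchetti,shi} replaces segments by Brownian bridges and the ODE by a diffusion. It converges to an entropically regularized coupling, with exponential rates under further assumptions \cite{silveri}. Each of its steps decreases a relative entropy, whereas the noise step of \eqref{eq:iteration} can increase the transport cost. Optimal flow matching \cite{kornilov} obtains the Brenier map by optimizing over convex potentials. In \eqref{eq:iteration}, convexity is not imposed and appears only in the limit.

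\paragraph{Compression along straight lines.}
McCann \cite{mccann} proved density bounds along the interpolation defined by the gradient of a convex function. Steps 3 and 4 of Appendix~\ref{app:criterion} argue in the opposite direction, from density bounds to convexity. They rely on the fine structure of functions of bounded variation, including Alberti's rank-one theorem \cite{alberti}.

\section{Proofs of Main Results}

\subsection{Preliminary results}

\begin{lemma}
\label{lem:cutoff}
If $\rho\in\cP_2$ and $\varphi$ is smooth with $|\nabla\varphi(x)|\le C(1+|x|)$, then $\nabla\varphi\in\cG(\rho)$.
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(B_1)$ equal to $1$ near $0$. As $R\to\infty$, the fields $\nabla(\chi(\cdot/R)\varphi)$ converge pointwise to $\nabla\varphi$. Since $\varphi$ has at most quadratic growth, they are bounded by $C'(1+|x|)$ uniformly in $R\ge1$. Dominated convergence concludes.
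\end{proof}

\paragraph{Functions of bounded variation.}
We use the following published facts, all found in \cite[Chapters 2 and 3]{afp}. Let $T\in L^1_{\mathrm{loc}}(\R^d;\R^d)$.
\begin{enumerate}[label=(F\arabic*),ref=F\arabic*,leftmargin=*]
\item\label{F:bv} If $\int_{B_R}|T(z+\xi)-T(z)|\,\md z=O(|\xi|)$ as $\xi\to0$, for every $R$, then $T\in BV_{\mathrm{loc}}$. That is, $DT$ is a matrix-valued Radon measure. We then write $DT=M\,m$, where $m=|DT|$ and $M$ has unit Frobenius norm, and we write $DT=N\,\md z+D^{\mathrm{sing}}T$ for the Lebesgue decomposition.
\item\label{F:diff} If $T\in BV_{\mathrm{loc}}$, then for Lebesgue-a.e.\ $z_0$,
\[
\int_{B_r(z_0)}|T(z)-T(z_0)-N(z_0)(z-z_0)|\,\md z=o(r^{d+1})\qquad\text{as }r\to0.
\]
\item\label{F:sing} If $T\in BV_{\mathrm{loc}}$, then for $|D^{\mathrm{sing}}T|$-a.e.\ $z_0$, the matrix $M(z_0)$ has rank one \cite{alberti}, the ratio $m(B_r(z_0))/r^d$ tends to infinity as $r\to0$, and $z_0$ is a Lebesgue point of $M$ with respect to $m$.
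\item\label{F:poincare} If $F\in BV(B_1;\R^d)$ has mean zero, then $\|F\|_{L^{1+1/d}(B_1)}\le C_d\,|DF|(B_1)$.
\item\label{F:cover} (Besicovitch.) Suppose each point of a bounded set is the center of a given ball, with bounded radii. Then a countable subfamily covers the set, and no point of $\R^d$ lies in more than $J_d$ of its balls, where $J_d$ depends only on $d$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:stall}}
\label{app:stall}

\begin{proof}
Let $a_1,a_2,a_3$ be the vertices, with the obtuse angle at $a_2$. The vectors $a_2-a_1$ and $a_3-a_2$ form an acute angle. The problem is invariant under rotations, so we may assume that all coordinates of both vectors are at least some $\delta>0$. We write $\preceq$ for the coordinatewise order.

\medskip\noindent\emph{Step 1: The first round gives an order-preserving map.}
Under $P_0$,
\[
\E[X_1\mid Y_s=y]=\sum_iq_i(s,y)\,a_i,\qquad q_i(s,y)\propto\exp\big(s\langle y,a_i\rangle-s^2|a_i|^2/2\big).
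\]
This field is smooth and bounded, and for $s>0$ it is the gradient of $s^{-1}$ times the logarithm of the normalizing sum. By Lemma~\ref{lem:cutoff}, it is a version of $g_s$. Its Jacobian is $\frac s2\sum_{i,j}q_iq_j(a_i-a_j)(a_i-a_j)^\top$. Thus $\dot y_s=g_s(y_s)$ has a unique solution $y_s(x)$ from each $x$. Consequently $P_1$ is unique and is induced by $T(x)=\lim_sy_s(x)/s$, which exists and lies in $\{a_1,a_2,a_3\}$ on a set $\Omega$ of full measure.

The off-diagonal entries of the Jacobian are nonnegative. By Kamke's comparison theorem \cite[Chapter 3]{smith}, the flow of such a system preserves $\preceq$. Hence $x\preceq x'$ implies $T(x)\preceq T(x')$ for $x,x'\in\Omega$.

\medskip\noindent\emph{Step 2: This map is a fixed point.}
Let $\Omega_i=\{x\in\Omega:T(x)=a_i\}$. Take $i<j$, $x\in\Omega_i$, $x'\in\Omega_j$ and $s>0$. If $|x+sa_i-x'-sa_j|_\infty\le s\delta$, then $x'\preceq x$. Step 1 would give $a_j\preceq a_i$, which is false. So the three sets $\Omega_i+sa_i$ are at mutual distance at least $s\delta$.

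Choose smooth functions $\chi_i:\R^2\to[0,1]$ with bounded gradients, equal to $1$ near the $i$-th set and to $0$ near the other two. The gradient of $\sum_i\chi_i(y)\langle a_i,y\rangle$ has at most linear growth and equals $a_i$ on $\Omega_i+sa_i$. By Lemma~\ref{lem:cutoff} and \eqref{eq:clock}, $\cL(P_1)=0$, and the field $g_s$ associated with $P_1$ equals $a_i$ a.e.\ on $\Omega_i+sa_i$.

Consider any process defining an element of $\cR(P_1)$. By Fubini's theorem, almost every path has the following property: for a.e.\ $s$ there is $i$ with $y_s\in\Omega_i+sa_i$ and $\dot y_s=a_i$. By continuity of the path and separation of the sets, $i$ does not depend on $s$. Hence $y_s=y_0+sa_i$ with $y_0\in\Omega_i$, and $\cR(P_1)=\{P_1\}$.

\medskip\noindent\emph{Step 3: This map is not optimal.}
Return to the flow of Step 1. Let $\{i,j,l\}=\{1,2,3\}$, let $\Delta$ be the diameter of the triangle, and set
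\[
\alpha_s=\Big\langle y_s-s\frac{a_i+a_j}2,\,a_i-a_j\Big\rangle,\qquad
\beta_s=\Big\langle y_s-s\frac{a_i+a_l}2,\,a_i-a_l\Big\rangle .
\]
Along the path, $q_j=q_ie^{-s\alpha_s}$ and $q_l=q_ie^{-s\beta_s}$. While $\alpha_s,\beta_s\ge0$,
\[
\dot\alpha_s=\frac{|a_i-a_j|^2}2(q_i-q_j)+q_l\Big\langle a_l-\frac{a_i+a_j}2,\,a_i-a_j\Big\rangle\ge-\Delta^2e^{-s\beta_s},
\]
and likewise $\dot\beta_s\ge-\Delta^2e^{-s\alpha_s}$. Suppose $\alpha_0,\beta_0>0$ and $\alpha_0\beta_0>4\Delta^2$. As long as $\alpha_s\ge\alpha_0/2$ and $\beta_s\ge\beta_0/2$, integration gives
\[
\alpha_s\ge\alpha_0-2\Delta^2/\beta_0>\alpha_0/2,\qquad \beta_s\ge\beta_0-2\Delta^2/\alpha_0>\beta_0/2 .
\]
So these bounds hold for all $s$. It follows that $q_i\to1$ and $T(x)=a_i$.

The Brenier map sends a.e.\ $x$ to the vertex maximizing $\langle x,a_i\rangle-\tau_i$, for some constants $\tau_i$. Suppose it equals $T$ a.e. The quantities $\alpha_0=\langle x,a_i-a_j\rangle$ and $\beta_0=\langle x,a_i-a_l\rangle$ are linear coordinates on $\R^2$. For every $\epsilon>0$, the open set $\{0<\alpha_0<\epsilon,\ \alpha_0\beta_0>4\Delta^2\}$ is therefore nonempty, and $T=a_i$ on it. Hence $\tau_i-\tau_j<\epsilon$. As $i$, $j$ and $\epsilon$ are arbitrary, the $\tau_i$ are equal. The cell of $a_2$ is then the normal cone of the triangle at $a_2$, whose angle is less than $\pi/2$. Its Gaussian mass is less than $1/4$, although it must be $1/3$. This contradiction gives $\gap(P_1)>0$.
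\end{proof}

\subsection{Proof of Theorem~\ref{thm:criterion}}
\label{app:criterion}

Part (i) is \eqref{eq:balance} with $\gap(P)=0$ and $\gap(P')\ge0$. We prove (ii).

\paragraph{Setup.}
Pass to a subsequence along which $P_n$ converges weakly to the given limit point $P$, which has finite second moments. Write $\sigma=\sigma_n$. Disintegrate $P_n=\mu(\md z)P_n(z,\md v)$, and let $\bar P_n=\md z\,P_n(z,\md v)$ be the corresponding measure with Lebesgue first marginal. By \ref{ass:source}, $P_n$ and $\bar P_n$ are comparable on $B_R\times\R^d$, uniformly in $n$. Constants $C$ may depend on $R$, $d$, $A$, $\sup_n\|\nu_n\|$, the source and the noise, but not on $n$ or $s$.

Call $(z,v)$ a \emph{particle}, with position $z+sv$ at time $s$. Let $g_s$ be the field in \eqref{eq:clock} for the coupling $S_\sigma P_n$, and define
\[
e_s(z,v)=\int|v-g_s(x+sv)|^2K_\sigma(z,\md x),\qquad
H(z,v)=\frac1{\sigma^2}\int_0^\infty e_s(z,v)\,\md s,\qquad
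\ell_n(s)=\int e_s\,\md P_n .
\]
The hypothesis reads
\begin{equation}
\label{eq:budget}
\int H\,\md P_n=\frac1{\sigma^2}\int_0^\infty\ell_n(s)\,\md s\le A .
\end{equation}
Two particles \emph{meet at time $s$} if $|z+sv-z'-sv'|_\infty\le\sigma$.

\begin{lemma}
\label{lem:meet}
Let $C_R=2/c_R$. If two particles with $z,z'\in B_R$ meet at a time $s\ge0$, then
\begin{align}
|v-v'|^2&\le C_R\big(e_s(z,v)+e_s(z',v')\big),\label{eq:meet-now}\\
|v-v'|&\le C_R\,\sigma\big(H(z,v)+H(z',v')\big).\label{eq:meet-ever}
\end{align}
\end{lemma}

\begin{proof}
Suppose only that $|z+sv-z'-sv'|_\infty\le2\sigma$, and let $Q$ be the cube of side $\sigma$ centered at $z+sv$. Every point of $Q$ is within maximum-norm distance $3\sigma$ of both positions. By \ref{ass:spread},
\[
e_s(z,v)+e_s(z',v')\ge c_R\,\sigma^{-d}\int_Q\big(|v-g_s(y)|^2+|v'-g_s(y)|^2\big)\md y\ge\frac{c_R}2|v-v'|^2 .
\]
This gives \eqref{eq:meet-now}. If the particles meet at time $s$ and $v\ne v'$, their positions stay within $2\sigma$ throughout $[s,s+\sigma/|v-v'|]$. Integrating the last display over this interval gives \eqref{eq:meet-ever}.
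\end{proof}

\paragraph{Step 1: The limit is a map of bounded variation.}
Let $T_n(z)=\int v\,P_n(z,\md v)$ and $h_n(z)=\int H(z,v)P_n(z,\md v)$. Both sequences are bounded in $L^1_{\mathrm{loc}}$, by the moment bound and \eqref{eq:budget}. Apply \eqref{eq:meet-ever} at $s=0$ and integrate over $v$ and $v'$. For $z,z'\in B_R$ outside a null set, with $|z-z'|\le\sigma$, Jensen's inequality gives
\[
|T_n(z)-T_n(z')|\le\int|v-T_n(z')|\,P_n(z,\md v)\le C_R\,\sigma\big(h_n(z)+h_n(z')\big).
\]
Taking $z'=z$ yields $\int_{B_R\times\R^d}|v-T_n(z)|\,\md\bar P_n\le C\sigma$. Splitting a translation into steps of length at most $\sigma$, and using the display on $B_{R+1}$, yields
\[
\int_{B_R}|T_n(z+\xi)-T_n(z)|\,\md z\le C(|\xi|+\sigma_n)\qquad\text{for }|\xi|\le1 .
\]
Since $\sigma_n\to0$ and translation is continuous in $L^1_{\mathrm{loc}}$ for each fixed $n$, the left side tends to $0$ with $\xi$, uniformly in $n$. By the Kolmogorov--Riesz theorem, we may pass to a subsequence with $T_n\to T$ in $L^1_{\mathrm{loc}}$. Then $T\in BV_{\mathrm{loc}}$ by \eqref{F:bv}, and
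\begin{equation}
\label{eq:strong}
\int_{B_R\times\R^d}|v-T(z)|\,\md\bar P_n\longrightarrow0\qquad\text{for every }R.
\end{equation}
In particular, $P$ is the law of $(Z,T(Z))$ with $Z\sim\mu$.

\paragraph{Step 2: The derivative $DT$ is symmetric.}
By \eqref{eq:budget}, there is $s_n\le\sigma^{7/4}$ such that $\ell_n(s_n)\le2A\sigma^{1/4}$ and $g_{s_n}\in\cG(\law(Y_{s_n}))$. So there are $\varphi_n\in C_c^\infty(\R^d)$ with
\[
\delta_n:=\iint|v-\nabla\varphi_n(x+s_nv)|\,K_\sigma(z,\md x)\,P_n(\md z,\md v)\longrightarrow0 .
\]
Fix $R$, let $R'=R+\sqrt d$, and consider the cubes of a grid of side $\sigma$ that intersect $B_R$. Call a particle \emph{slow} if $|v|\le\sigma^{-3/4}$. Call a cube $Q$ \emph{good} if the slow particles with $z\in Q$ have $\bar P_n$-mass at least $\sigma^d/2$. By Chebyshev's inequality, the particles in $B_{R'}\times\R^d$ that are not slow have mass at most $C\sigma^{3/2}$. So there are at most $C\sigma^{3/2-d}$ bad cubes.

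A slow particle with $z\in Q$ has $|s_nv|\le\sigma$. Thus all of $Q$ is within maximum-norm distance $2\sigma$ of $z+s_nv$, and \ref{ass:spread} gives
\[
\sigma^{-d}\int_Q|v-\nabla\varphi_n(y)|\,\md y\le C\int|v-\nabla\varphi_n(x+s_nv)|\,K_\sigma(z,\md x).
\]
For a good cube, integrate the inequality
\[
|\nabla\varphi_n(y)-T(y)|\le|\nabla\varphi_n(y)-v|+|v-T(z)|+|T(z)-T(y)|
\]
over $y\in Q$ and over the slow particles starting in $Q$, and divide by $\sigma^d/2$. Summing over the good cubes, whose union we call $U_n$, we obtain
\begin{multline}
\label{eq:good-cubes}
\int_{U_n}|\nabla\varphi_n-T|\,\md y\le C\delta_n+2\int_{B_{R'}\times\R^d}|v-T(z)|\,\md\bar P_n\\
+2^{d+1}\sup_{|\xi|_\infty\le\sigma}\int_{B_{R'}}|T(z+\xi)-T(z)|\,\md z\longrightarrow0 .
\end{multline}

Let $\Gamma$ be a closed polygon. By Fubini's theorem, the circulation $I(z)=\oint_{z+\Gamma}T\cdot\md y$ is defined for a.e.\ $z$ and is locally integrable. Given a ball $B$, choose $R$ with $B+\Gamma\subset B_R$. The set of $z$ for which $z+\Gamma$ touches a given cube has volume at most $C_\Gamma\sigma^{d-1}$. So $z+\Gamma\subset U_n$ for all $z\in B$ outside a set of volume $O(\sigma^{1/2})$. For these $z$, since gradients have zero circulation,
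\[
|I(z)|\le\int_{z+\Gamma}\mathbf 1_{U_n}|T-\nabla\varphi_n|\,|\md y| .
\]
By \eqref{eq:good-cubes}, the right side tends to $0$ in $L^1(B)$ as a function of $z$. Hence $I=0$ a.e. Every mollification of $T$ therefore has zero circulation along every closed polygon, and so is a gradient. It follows that $DT$ is symmetric.

\medskip
The remaining steps use the following bound on compression.

\begin{lemma}
\label{lem:compression}
Fix $R,s,\lambda>0$. Let $E_n\subset B_R\times\R^d$ be Borel sets such that any two particles of $E_n$ that meet at time $s$ satisfy $s|v-v'|\le\lambda\sigma_n$. Let $f:B_R\to[0,1]$ be a weak-$*$ limit point in $L^\infty(B_R)$ of $f_n(z)=P_n(z,\{v:(z,v)\in E_n\})$. Then, for every Borel $\chi\ge0$,
\begin{equation}
\label{eq:compression}
\int_{B_R}f(z)\,\chi(z+sT(z))\,\md z\le(1+\lambda)^d\int_{\R^d}\chi(y)\,\md y .
\end{equation}
\end{lemma}

\begin{proof}
Let $Q$ be a cube of a grid of side $\sigma$ on $\R^d$. Any two particles of $E_n$ whose positions at time $s$ lie in $Q$ meet at that time, so $|z-z'|_\infty\le(1+\lambda)\sigma$. Their starting points therefore lie in one cube of side $(1+\lambda)\sigma$, and their $\bar P_n$-mass is at most $(1+\lambda)^d\sigma^d$. For Lipschitz, compactly supported $\chi\ge0$,
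\[
\int_{E_n}\chi(z+sv)\,\md\bar P_n\le(1+\lambda)^d\sum_Q\sigma^d\sup_Q\chi\longrightarrow(1+\lambda)^d\int\chi .
\]
By \eqref{eq:strong}, the left side equals $\int_{B_R}f_n(z)\chi(z+sT(z))\,\md z+o(1)$. This proves \eqref{eq:compression} for such $\chi$. It is thus an inequality between Radon measures, and it extends to all Borel $\chi\ge0$.
\end{proof}

\paragraph{Step 3: The absolutely continuous part of $DT$ is positive semidefinite.}
Fix $R$ and an integer $L\ge1$, and take $E_n=\{z\in B_R,\ H(z,v)\le L\}$. Let $f^L$ be a limit point as in Lemma~\ref{lem:compression}. By \eqref{eq:meet-ever}, this one function satisfies \eqref{eq:compression} for \emph{every} $s>0$, with $\lambda=2C_RLs$. Markov's inequality and \eqref{eq:budget} give $\int_{B_R}(1-f^L)\le C/L$. Consequently a.e.\ $z_0\in B_R$ is, for some $L$, a Lebesgue point of $f^L$ with $f^L(z_0)>0$. Take such a point at which \eqref{F:diff} holds and $N=N(z_0)$ is symmetric.

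Suppose $N$ has a negative eigenvalue $-1/s$, so that $\mathrm{Id}+sN$ is singular. For $0<\epsilon<1$, let $O_r$ be the $\epsilon r$-neighbourhood of the flat ellipsoid $z_0+sT(z_0)+(\mathrm{Id}+sN)B_r$. Its volume is at most $C'\epsilon r^d$, where $C'$ depends only on $d$, $s$ and $N$. By \eqref{F:diff} and Markov's inequality, $z+sT(z)\in O_r$ for all $z\in B_r(z_0)$ outside a set of volume $o(r^d)$. Applying \eqref{eq:compression} to $\chi=\mathbf 1_{O_r}$ gives
\[
f^L(z_0)\operatorname{vol}(B_1)\,r^d-o(r^d)\le(1+2C_RLs)^d\,C'\epsilon r^d .
\]
Divide by $r^d$, let $r\to0$ and then $\epsilon\to0$. This gives $f^L(z_0)=0$, a contradiction. So $N$ is positive semidefinite a.e.

\paragraph{Step 4: The singular part of $DT$ is positive semidefinite.}
Here we need a compression factor close to $1$, which is available at individual times. Let $\bar\ell(s)=\liminf_n\ell_n(s)/\sigma_n^2$. Fatou's lemma and \eqref{eq:budget} give $\int_0^\infty\bar\ell\le A$, and hence
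\begin{equation}
\label{eq:liminf}
\liminf_{s\to0}\,s\,\bar\ell(s)=0 .
\end{equation}
Given $R,s,\lambda>0$, take $E_n=\{z\in B_R,\ e_s(z,v)\le\lambda^2\sigma^2/(2C_Rs^2)\}$. By \eqref{eq:meet-now}, Lemma~\ref{lem:compression} applies. Take the limit point along a subsequence that attains $\bar\ell(s)$. By Markov's inequality, we obtain $f:B_R\to[0,1]$ satisfying \eqref{eq:compression} and
\begin{equation}
\label{eq:exception}
\int_{B_R}(1-f)\,\md z\le C\lambda^{-2}s^2\,\bar\ell(s).
\end{equation}
We show that a negative singular part would force the left side to be at least of order $s$.

\medskip\noindent\emph{Choice of points and constants.}
By Step 2 and \eqref{F:sing}, $M$ is symmetric and of rank one $|D^{\mathrm{sing}}T|$-a.e. So $M=\pm\zeta\zeta^\top$ for a unit vector $\zeta$. Suppose the minus sign occurs on a set of positive $|D^{\mathrm{sing}}T|$-measure, and let $\theta=2^{-d-1}$. By \eqref{F:sing}, there are a bounded Borel set $\Sigma$ with $m(\Sigma)>0$ and a radius $r_0>0$ such that every $z_0\in\Sigma$ satisfies $m(B_r(z_0))/r^d\to\infty$ and
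\begin{equation}
\label{eq:trace}
\int_{B_r(z_0)}|1+\tr M|\,\md m\le\theta\,m(B_r(z_0))\qquad\text{for all }r\le r_0 .
\end{equation}
Take $R$ with $\Sigma+B_{r_0}\subset B_R$. Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ on $B_{1/2}$. Its first-order Taylor remainder for an increment $\xi$ is at most a constant times $\min\{|\xi|,|\xi|^2\}\le|\xi|^{1+1/d}$. By \eqref{F:poincare}, there is therefore $\kappa>0$, depending only on $d$ and $\chi$, such that every mean-zero $F\in BV(B_1;\R^d)$ with $|DF|(B_1)\le\kappa$ satisfies
\begin{equation}
\label{eq:taylor}
\int_{B_1}\chi(x+F(x))\,\md x\ge\int\chi+\int_{B_1}\nabla\chi\cdot F\,\md x-\frac{\theta\kappa}2 .
\end{equation}
Indeed, the integrated remainder is $O(\kappa^{1+1/d})$. Finally, fix $\lambda>0$ with $((1+\lambda)^d-1)\int\chi\le\theta\kappa/4$.

\medskip\noindent\emph{One ball.}
Let $s$ be so small that $s\,m(B_R)<\kappa r_0^d$, and let $f$ be as in \eqref{eq:exception}. For $z_0\in\Sigma$, let $r=r(z_0)$ be the first of the radii $r_0,r_0/2,r_0/4,\dots$ for which $s\,m(B_{r/2}(z_0))\ge\kappa(r/2)^d$. It exists because $m(B_r(z_0))/r^d\to\infty$. By this choice,
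\begin{equation}
\label{eq:stopping}
s\,r^{-d}m(B_{r/2}(z_0))\ge2\theta\kappa,\qquad s\,r^{-d}m(B_r(z_0))<\kappa .
\end{equation}
Let $\bar T$ be the mean of $T$ on $B_r(z_0)$, and set $F(x)=s\,(T(z_0+rx)-\bar T)/r$. Then $F$ has mean zero on $B_1$, and $|DF|(B_1)=s\,r^{-d}m(B_r(z_0))<\kappa$. Integration by parts, \eqref{eq:trace} and \eqref{eq:stopping} give
\[
\int_{B_1}\nabla\chi\cdot F\,\md x=-\frac s{r^d}\int\chi\Big(\frac{z-z_0}r\Big)\tr M\,\md m
\ge\frac s{r^d}\Big(m(B_{r/2}(z_0))-\theta\,m(B_r(z_0))\Big)\ge\theta\kappa .
\]
By \eqref{eq:taylor}, $\int_{B_1}\chi(x+F(x))\,\md x\ge\int\chi+\theta\kappa/2$. On the other hand, applying \eqref{eq:compression} to $y\mapsto\chi((y-z_0-s\bar T)/r)$ and restricting its left side to $B_r(z_0)$ gives
\[
\int_{B_1}f(z_0+rx)\,\chi(x+F(x))\,\md x\le(1+\lambda)^d\int\chi\le\int\chi+\frac{\theta\kappa}4 .
\]
Subtracting, and using $\chi\le1$ and \eqref{eq:stopping}, we find
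\[
\int_{B_r(z_0)}(1-f)\,\md z\ge\frac{\theta\kappa}4\,r^d\ge\frac\theta4\,s\,m(B_r(z_0)).
\]

\medskip\noindent\emph{Summing over balls.}
By \eqref{F:cover}, countably many of these balls cover $\Sigma$ with overlap at most $J_d$. Summing and using \eqref{eq:exception},
\[
\frac\theta4\,s\,m(\Sigma)\le J_d\int_{B_R}(1-f)\,\md z\le CJ_d\,\lambda^{-2}s^2\,\bar\ell(s)
\]
for all sufficiently small $s$. This contradicts \eqref{eq:liminf}. So $D^{\mathrm{sing}}T$ is positive semidefinite.

\paragraph{Step 5: Conclusion.}
By Steps 2--4, $DT$ is a symmetric positive semidefinite measure. Each mollification of $T$ by a nonnegative kernel is thus the gradient of a convex function, and so is cyclically monotone. The mollifications converge to $T$ at its Lebesgue points. The graph of $T$ over these points is therefore cyclically monotone, and it carries $P$. Hence $P$ is optimal. \qed

\end{document}
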